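# On the long-run variance of truncated heavy-tailed and potentially nonstationary linear processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Element-wise truncation never increases the functional dependence measure of a time series. We ask what it does to the long-run variance. For linear processes observed at $n$ time points, the worst-case inflation equals the truncated kurtosis $\mathbb E[\epsilon^2\min(\epsilon^2,n)]$, up to absolute constants and for every innovation law. Thus truncation can turn linear white noise into a long-memory process exactly when the fourth moment is infinite. The upper bound comes from a dimension-free Poincaré-type inequality for sums of convex functions of low-dimensional projections of independent variables. It requires no stationarity, density or decay of coefficients, and it is false for Lipschitz functions. The same method gives a Bernstein inequality governed by the covariances of the untruncated process, and a sub-Gaussian inequality without the logarithm that general convex functions require. We apply the results to truncated and Huber-type autocovariance matrix estimators.

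**Keywords:** convex concentration, heavy tails, linear process, long-run variance, truncation.

## 1. Introduction

The truncation operator $\psi_\tau(x)=\operatorname{sign}(x)(|x|\wedge\tau)$ and its variants underlie many estimators of means and covariances for heavy-tailed data [9, 14]. For time series, these estimators are usually analyzed through the functional dependence measure [22]; see Zhang [24], Liu and Zhang [15] and Xu et al. [23]. This measure suits truncation because a 1-Lipschitz map cannot increase it [23, Lemma 2.3]. However, for a linear process it adds up the absolute values of the coefficients and ignores all cancellation.

Xu et al. [23, Theorems 2.5 and 2.6] state Bernstein inequalities for $\sum_i\psi_\tau(X_i)$ in terms of
$$C_{\rm LRV}=\sum_{\ell\in\mathbb Z}\sup_i|\operatorname{Cov}(X_i,X_{i+\ell})|,$$
a quantity computed from the *untruncated* process. Their constants also depend on the decay of the dependence measure. This suggests a question. Do the covariances of a linear process alone control the fluctuations of its truncation? If not, how much can truncation add?

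For Gaussian processes the Poincaré inequality gives such control, and limit theorems hold under covariance conditions [7]. For non-Gaussian linear processes, the classical results are asymptotic and assume regularity of the function, or of the innovation law and the coefficients [11, 12]. Surgailis [20] showed that single large innovations can dominate sums of bounded functions of a finite-variance process with long memory. Our lower bounds use this mechanism, with an uncorrelated process as input.

General concentration inequalities do not answer the question. Convex Lipschitz functions of bounded independent variables are sub-Gaussian [21]. For sub-Gaussian variables a logarithm of the dimension is unavoidable [13], and the convex Poincaré inequality requires exponential tails [4]. Bounds for general Lipschitz functions of heavy-tailed variables [3, 10] must grow with the dimension, as the function $\max_j\epsilon_j$ shows.

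We prove that these losses disappear for sums of convex functions that each depend on a bounded number of linear forms. Four moments then suffice for a dimension-free variance bound. A matching lower bound determines the effect of truncation for every innovation law.

Section 2 introduces the model, and Section 3 presents the concentration inequalities. Section 4 determines the effect of truncation. Section 5 treats autocovariance matrix estimation, and Section 6 concludes. All proofs are in the supplementary material.

### 1.1. Notation

We write $[n]=\{1,\dots,n\}$, $|\cdot|$ for the Euclidean norm, $\|\cdot\|_{\max}$ for the matrix max-norm, and $\|W\|_q=(\mathbb E|W|^q)^{1/q}$. The positive constants $c,C$ may change from line to line. They are absolute unless a dependence is indicated.

## 2. Preliminary

Let $\{\epsilon_j\}$ be a countable family of independent variables with mean zero and variance one. They need not be identically distributed. Put
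$$\kappa=\sup_j\mathbb E\epsilon_j^4,\qquad \kappa_n=\sup_j\mathbb E[\epsilon_j^2(\epsilon_j^2\wedge n)],\qquad \nu_q=\sup_j\|\epsilon_j^2\|_q .$$
We consider
$$Z_i=\mu_i+\sum_j a_{ij}\epsilon_j\in\mathbb R^r,\qquad i\in[n],\tag{1}$$
with deterministic $\mu_i,a_{ij}\in\mathbb R^r$. This covers causal and noncausal linear processes with time-varying coefficients and innovations of any dimension. When $r=1$ we write $X_i$ for $Z_i$.

**Assumption 1.** For all $w_1,\dots,w_n\in\mathbb R^r$,
$$\operatorname{Var}\Big(\sum_i\langle w_i,Z_i\rangle\Big)=\sum_j\Big(\sum_i\langle w_i,a_{ij}\rangle\Big)^2\le M\sum_i|w_i|^2 .$$

For $r=1$ one can take $M=C_{\rm LRV}$. For a stationary process one can take $2\pi$ times the supremum of the spectral density. Choosing $w_i=a_{ij}$ gives
$$\sum_i|a_{ij}|^2\le M\quad\text{for every }j.\tag{2}$$

Truncated observations and truncated products are differences of convex functions:
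$$\psi_\tau(x-u)=(x-u+\tau)_+-(x-u-\tau)_+-\tau,\tag{3}$$
$$\psi_\tau(xy-u)=g_{u-\tau}(x,y)-g_{u+\tau}(x,y)-\tau,\qquad g_v(x,y)=\max\Big\{\frac{(x+y)^2}2-v,\ \frac{x^2+y^2}2\Big\}.\tag{4}$$
Every subgradient of $g_v$ at $z\in\mathbb R^2$ has norm at most $2|z|$, whatever the value of $v$.

## 3. Concentration under a covariance condition

**Theorem 3.1.** *Let Assumption 1 hold, let $q\ge2$ and suppose $\nu_q<\infty$. Let $g_i:\mathbb R^r\to\mathbb R$ be convex, with subgradients at $z$ of norm at most $\alpha_i+\beta_i|z|$, where $\alpha_i,\beta_i\ge0$. Then $F=\sum_{i=1}^n g_i(Z_i)$ satisfies*
$$\|F-\mathbb EF\|_q\le C_{q,r}\,\nu_q\Big\{M\sum_{i=1}^n(\alpha_i+\beta_i\|Z_i\|_q)^2\Big\}^{1/2}.$$
*In particular, if each $g_i$ is $\alpha_i$-Lipschitz, then $\operatorname{Var}F\le C_r\,\kappa M\sum_i\alpha_i^2$.*

Up to the factor $C_r\kappa$, the last bound is the one given by the Gaussian Poincaré inequality. The next two results provide exponential tails.

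**Theorem 3.2.** *Let $X_i=\mu_i+\sum_{k\ge0}\langle a_i(k),\boldsymbol\epsilon_{i-k}\rangle$, where the coordinates of the vectors $\boldsymbol\epsilon_t$ form the family $\{\epsilon_j\}$. Suppose that Assumption 1 holds, $\kappa<\infty$, and $|a_i(k)|\le\gamma e^{-k/m}$ for some $m\ge1$. Put $\tau_0=\gamma\max\{4\sqrt\kappa,\gamma m/\sqrt M\}$. For all $\tau,x>0$ and $u\in\mathbb R$,*
$$\mathbb P\Big(\Big|\sum_{i=1}^n\{\psi_\tau(X_i-u)-\mathbb E\psi_\tau(X_i-u)\}\Big|\ge x\Big)\le2\exp\Big(-\frac{cx^2}{n\kappa M+\tau m\log(e+\tau_0/\tau)\,x}\Big).$$

**Remark 1.** For stationary processes with two moments, Theorem 2.2 of [15] has the denominator $n\gamma^2m^2+\tau mx$. The proof of Theorem 2.6 of [23] likewise bounds the variance through the envelope of the coefficients. For $\tau\ge\tau_0$, Theorem 3.2 has the same linear term and replaces $\gamma^2m^2$ by $\kappa M$. One can always take $M\le4\gamma^2m^2$, and for the filters (15) below $M$ is smaller by a factor of order $m$. By Theorem 4.1(iii), the factor $\kappa$ cannot be improved for any innovation law.

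**Theorem 3.3.** *Let Assumption 1 hold and suppose $\sup_j\mathbb E\exp(\epsilon_j^2/B^2)\le2$. If each $g_i$ is convex and $\alpha_i$-Lipschitz, then for all $x>0$,*
$$\mathbb P(|F-\mathbb EF|\ge x)\le2\exp\Big(-\frac{c_{B,r}\,x^2}{M\sum_i\alpha_i^2}\Big).$$

**Remark 2.** For a general convex 1-Lipschitz function of $N$ independent sub-Gaussian variables, the optimal exponent is of order $x^2/\log(2+N/x^2)$ [13]. Theorem 3.3 removes the logarithm for our class. By taking differences, it applies for example to every two-layer ReLU network.

The Lipschitz property of $\psi_\tau$, which is all that the functional dependence approach uses, cannot give these results.

**Proposition 3.4.** *For infinitely many $n$ there exist a process (1) with $r=1$, Rademacher innovations and identity covariance matrix, and a bounded 1-Lipschitz function $f$, such that $\operatorname{Var}\sum_{i=1}^nf(X_i)\ge cn^{3/2}$.*

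## 4. The exact effect of truncation

Define
$$V_n(X)=\sup_{\tau>0,\,u\in\mathbb R}\frac1n\operatorname{Var}\Big(\sum_{i=1}^n\psi_\tau(X_i-u)\Big).$$
For a law $P$ with mean zero and variance one, let $\mathcal W(P)$ be the class of stationary causal processes
$$X_i=\sum_{k\ge0}(a_k\epsilon_{i-k}+a_k'\epsilon'_{i-k}),\qquad \epsilon_t,\epsilon_t'\ \text{iid with law }P,$$
that are uncorrelated and have unit variance. Every such process has $C_{\rm LRV}=M=1$.

**Theorem 4.1.** *Under Assumption 1 with $r=1$, we have $V_n(X)\le C\kappa_nM$. Moreover, the following hold for every $P$.*

*(i) For every $n$,*
$$c\,\kappa_n\le\sup_{X\in\mathcal W(P)}V_n(X)\le C\kappa_n .$$

*(ii) There exists $X\in\mathcal W(P)$ with $\sup_nV_n(X)=\infty$ if and only if $\kappa=\infty$.*

*(iii) If $\kappa<\infty$, there exist a finite-order moving average $X\in\mathcal W(P)$ and $\tau,u$ such that $\{\psi_\tau(X_i-u)\}$ has long-run variance at least $c\kappa$.*

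The inflation also occurs for a fixed process, a fixed $\tau$ and $u=0$, in a setting where truncation causes no bias.

**Theorem 4.2.** *Let $P$ be the standardized Student $t_\alpha$ law with $2<\alpha<4$. There exists $X\in\mathcal W(P)$ such that, for all $n\ge2$ and $\tau\ge1$, the truncated mean $\widehat\mu=n^{-1}\sum_{i=1}^n\psi_\tau(X_i)$ is unbiased and*
$$c_\alpha\frac{\tau^{2-\alpha}n^{2-\alpha/2}}{(\log n)^{2\alpha}}-C_\alpha\ \le\ n\,\mathbb E\widehat\mu^2\ \le\ C_\alpha n^{2-\alpha/2}.$$

**Remark 3.** The sample mean of this process has mean squared error exactly $1/n$. With $t_3$ innovations and any fixed $\tau\ge1$, the truncated mean has mean squared error $n^{-1/2+o(1)}$. For $\alpha<3$, it remains polynomially worse than the sample mean even at the level $\tau\asymp\sqrt n/\log n$ used in [23]. The coefficients of this process are not summable, so there is no conflict with the estimation bounds of [23].

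## 5. Robust autocovariance matrix estimation

Let $\boldsymbol X_i=(X_{i,1},\dots,X_{i,d})^\top$ be of the form (1), and suppose that each coordinate series satisfies Assumption 1. No condition is placed on the dependence between coordinates. Put $\omega_q=\max_{i,k}\|X_{i,k}\|_q$. For $0\le\ell<n$, define
$$\boldsymbol H_\ell=\frac1{n-\ell}\sum_{i=\ell+1}^n\mathbb E[\boldsymbol X_{i-\ell}\boldsymbol X_i^\top],\qquad \widehat{\boldsymbol H}_\ell=\frac1{n-\ell}\sum_{i=\ell+1}^n\psi_\tau(\boldsymbol X_{i-\ell}\boldsymbol X_i^\top),$$
where $\psi_\tau$ acts element-wise. The $(k,k')$ entry of the Huber estimator $\widetilde{\boldsymbol H}_\ell$ is any root $u$ of $\sum_i\psi_\tau(X_{i-\ell,k}X_{i,k'}-u)=0$. These are the estimators of [23] before the mean correction. For a centered process, $\boldsymbol H_\ell$ is the lag-$\ell$ autocovariance matrix.

**Corollary 5.1.** *Let $q\ge2$, $\nu_q<\infty$, $t\geq1$ and $s_n=C_q\nu_q\omega_q\sqrt{M/(n-\ell)}$.*

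*(i) For every $\tau>0$, each entry of $\widehat{\boldsymbol H}_\ell-\mathbb E\widehat{\boldsymbol H}_\ell$ has $L_q$-norm at most $s_n$. With probability at least $1-t^{-q}$,*
$$\|\widehat{\boldsymbol H}_\ell-\boldsymbol H_\ell\|_{\max}\le td^{2/q}s_n+\omega_4^4/\tau .$$

*(ii) If $\tau\ge\max\{4\omega_4^2,6td^{2/q}s_n\}$, then $\widetilde{\boldsymbol H}_\ell$ satisfies twice this bound with probability at least $1-2t^{-q}$.*

*(iii) If $\{\boldsymbol X_i\}$ is also $m$-dependent with $m\ge1$, then with probability at least $1-4e^{-t}$,*
$$\|\widehat{\boldsymbol H}_\ell-\mathbb E\widehat{\boldsymbol H}_\ell\|_{\max}\le C\omega_2\sqrt{\frac{\kappa M(t+\log d)}{n-\ell}}+C\tau(m+\ell)\frac{t+\log d}{n-\ell}.$$

**Remark 4.** With $q=2$, four moments and $C_{\rm LRV}<\infty$ give each entry a variance of order $1/(n-\ell)$, uniformly in the truncation level and the lag. Parts (i) and (ii) need no decay of the coefficients. In exchange, their dependence on $d$ is polynomial, whereas it is logarithmic in [23].

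## 6. Conclusion

For linear processes, truncation can multiply the covariance bound $M$ by the truncated kurtosis of the innovations, and by no more, up to absolute constants. Linearity is needed for such a statement. If $\eta_i$ are independent signs and $\sigma_i\in[1,2]$ is an independent long-memory process, then $\eta_i\sigma_i$ is bounded white noise whose positive part has long memory. We have not determined the best dependence on $r$ in Theorem 3.1, nor extended Theorem 3.2 to truncated products beyond the $m$-dependent case.

---

# Supplementary material

## A. Auxiliary lemmas

The main tool is the following lemma. It extends the fact that the squared influences of a monotone Boolean function sum to at most one [17]. Here the perturbations may be much longer than the steps of the Rademacher sum. The determinant argument in Step 2 is the one used to construct barycentric spanners [2].

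**Lemma A.1.** *Let $g:\mathbb R^r\to\mathbb R$ be convex and $C^1$, with $|\nabla g(z)|\le\alpha+\beta|z|$. Let $Y=x+\sum_{j=1}^N\eta_jv_j$, where the $\eta_j$ are independent Rademacher variables and $v_j\ne0$. Put $\theta_j=v_j/|v_j|$ and*
$$\phi_j(t)=\mathbb E\langle\theta_j,\nabla g(Y+tv_j)-\nabla g(Y-tv_j)\rangle .$$
*Then*
$$\sum_j\sup_{t\ge1}\frac{\phi_j(t)^2}{t^2}\le C_r(\alpha+\beta\|Y\|_2)^2.$$

*Proof.* Normalize so that $\alpha+\beta\|Y\|_2=1$. Fix arbitrary $t_j\ge1$, and write $\phi_j=\phi_j(t_j)$, $b_j=t_jv_j$ and $p_j=t_j^{-2}$. We call $p_j\le 1$ the weight of $j$. We must show that $\sum_jp_j\phi_j^2\le C_r$. Define
$$\Psi(z)=\langle\nabla g(Y+z)-\nabla g(Y),z\rangle\ge0,\qquad w_j=\nabla g(Y+b_j)-\nabla g(Y),\qquad\bar w_j=\mathbb Ew_j .$$
Then $|b_j|\phi_j=\mathbb E\Psi(b_j)+\mathbb E\Psi(-b_j)$. After replacing $v_j$ by $-v_j$ where necessary, we have $\langle\bar w_j,\theta_j\rangle\ge\phi_j/2$. Convexity gives
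$$\langle\nabla g(Y+z),z\rangle\ge g(Y+z)-g(Y)\ge\langle\nabla g(Y+b_k),z-b_k\rangle+\langle\nabla g(Y),b_k\rangle .$$
Hence, pointwise,
$$\Psi(z)\ge\langle w_k,z\rangle_+-\Psi(b_k)\qquad\text{for all }z\text{ and }k.\tag{5}$$

**Step 1: Levels.** We have $\phi_j\le2(1+\beta|b_j|)$. The indices with $\beta|b_j|>1$ therefore contribute at most $16\beta^2\sum_j|v_j|^2\le16$. For the other indices, $\phi_j\le4$. They also satisfy $\|w_j\|_4\le4$, because $\|Y\|_4\le3^{1/4}\|Y\|_2$. Split them into levels $\{j:\lambda<\phi_j\le2\lambda\}$, where $\lambda=2,1,\frac12,\dots$.

**Step 2: Cells.** Fix a level and examine its indices in increasing order of $|b_j|$. Put $j$ in the cell of an earlier leader $k$ if
$$|\langle\bar w_k,\theta_j\rangle|\ge\lambda/(4r).\tag{6}$$
If there is no such leader, make $j$ the leader of a new cell. Every member $j$ of the cell of $k$, including $k$ itself, satisfies (6) and $|b_j|\ge|b_k|$.

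To count the cells, consider the $r$ coordinate vectors multiplied by $\lambda/(4r)$, together with the vectors $\bar w_k$ of the leaders found so far. Let $D$ be the largest absolute determinant of $r$ of these vectors. If $j$ is a new leader, each of them has inner product at most $\lambda/(4r)$ in absolute value with $\theta_j$, whereas $\langle\bar w_j,\theta_j\rangle>\lambda/2$. So some coordinate of $\bar w_j$ in a maximizing basis exceeds $2$ in absolute value, and adding $\bar w_j$ at least doubles $D$. Since $(\lambda/4r)^r\le D\le4^r$, there are at most $r\log_2(16r/\lambda)$ cells.

**Step 3: Blocks.** Fix a cell with leader $k$. For a member $j$, inequality (5) with $z=\pm b_j$ gives $\mathbb E|\langle w_k,\theta_j\rangle|\le\phi_j+\phi_k\le4\lambda$. Interpolating between $L_1$ and $L_4$,
$$\mathbb E\langle w_k,\theta_j\rangle^2\le16\lambda^{2/3}.\tag{7}$$
Among the $\theta_j$ of the cell, choose a basis $f_1,\dots,f_{r'}$ of their span with maximal volume. By Cramer's rule, each $\theta_j$ has coordinates in $[-1,1]$ in this basis.

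Let $W=(32r)^2$. Split the cell into blocks $J$ of total weight in $[W,W+1]$ and a remainder of weight less than $W$. For a block $J$, put
$$T=\sum_{j\in J}\eta_jv_j,\qquad\sigma^2=\sum_{j\in J}|v_j|^2\ge W|b_k|^2,$$
$$\rho_J^2=\sum_{j\in J}|\mathbb E[\eta_j\nabla g(Y)]|^2,\qquad e_J=\sum_{a=1}^{r'}\big\|\mathbb E[\langle w_k-\bar w_k,f_a\rangle\mid\eta_j,\,j\in J]\big\|_2 .$$
Reversing the signs in $J$ preserves their law and maps $(Y,T)$ to $(Y-2T,-T)$. Thus
$$\mathbb E\Psi(-2T)=4\,\mathbb E\langle\nabla g(Y),T\rangle\le4\sigma\rho_J .$$
For a lower bound, let $E=\{\langle\bar w_k,T\rangle<0\}$. Each coordinate of $T$ in the basis $(f_a)$ has $L_2$-norm at most $\sigma$. By (5) and the symmetry of $T$,
$$\mathbb E\Psi(-2T)\ge\mathbb E[\langle w_k,-2T\rangle\mathbf 1_E]-|b_k|\phi_k\ge\mathbb E|\langle\bar w_k,T\rangle|-2\sigma e_J-\frac{2\lambda\sigma}{\sqrt W}.$$
Khintchine's inequality and (6) give $\mathbb E|\langle\bar w_k,T\rangle|\ge\lambda\sigma/(8r)$. Therefore $\lambda\le64r(\rho_J+e_J)$, and
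$$\sum_{j\in J}p_j\phi_j^2\le4(W+1)\lambda^2\le C_r(\rho_J^2+e_J^2).$$

**Step 4: Summation.** By Bessel's inequality, the sum of $\rho_J^2$ over all blocks, cells and levels is at most $\mathbb E|\nabla g(Y)|^2\le1$. Centered functions of disjoint sets of signs are orthogonal, so (7) gives $\sum_Je_J^2\le16r^2\lambda^{2/3}$ within each cell. The remainder of a cell contributes at most $4W\lambda^2$. Altogether,
$$\sum_jp_j\phi_j^2\le C_r+C_r\sum_\lambda(\lambda^{2/3}+\lambda^2)\log_2(16r/\lambda)\le C_r .\qquad\square$$

**Lemma A.2.** *Let $q\ge2$ and let $D_j$ be martingale differences for a filtration $(\mathcal G_j)$. Suppose $|D_j|\le\chi_j\,\mathbb E[\Gamma_j\mid\mathcal G_{j-1}]^{1/2}$, where $\Gamma_j\ge0$, $\chi_j$ is independent of $\mathcal G_{j-1}$, and $\|\chi_j\|_q\le z$. Then*
$$\Big\|\sum_jD_j\Big\|_q\le C_q\,z\,\Big\|\sum_j\Gamma_j\Big\|_{q/2}^{1/2}.$$

*Proof.* Put $\pi_j=\mathbb E[\Gamma_j\mid\mathcal G_{j-1}]$. The Burkholder–Rosenthal inequality [8] gives
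$$\mathbb E\Big|\sum_jD_j\Big|^q\le C_q\Big\{\mathbb E\Big(\sum_j\mathbb E[D_j^2\mid\mathcal G_{j-1}]\Big)^{q/2}+\sum_j\mathbb E|D_j|^q\Big\}\le2C_qz^q\,\mathbb E\Big(\sum_j\pi_j\Big)^{q/2}.$$
The dual Doob inequality [8] states that $\|\sum_j\pi_j\|_{q/2}\le C_q\|\sum_j\Gamma_j\|_{q/2}$. $\square$

## B. Proofs for Section 3

We may assume that there are finitely many innovations and that the $g_i$ are $C^1$. Indeed, deleting innovations preserves Assumption 1, and mollifying at radius $h$ preserves convexity and replaces $\alpha_i$ by $\alpha_i+\beta_ih$. The approximations converge to $F$ in $L_q$, and bounds on moment generating functions pass to the limit by Fatou's lemma. We regard $F$ as a convex function of $\epsilon=(\epsilon_j)$. By Assumption 1,
$$\sum_j(\partial_jF)^2\le M\sum_i|\nabla g_i(Z_i)|^2.\tag{8}$$

### B.1. A bounded Rademacher component

We use a Bernoulli decomposition, a classical device in anti-concentration; see [1]. Let $K=4\sqrt\kappa$, and let $\epsilon_j',\epsilon_j''$ be independent copies of $\epsilon_j$. If both lie in $[-K,K]$, set $U_j=(\epsilon_j'+\epsilon_j'')/2$ and $\delta_j=|\epsilon_j'-\epsilon_j''|/2$. Otherwise set $U_j=\epsilon_j'$ and $\delta_j=0$. By exchangeability we may realize the innovations as
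$$\epsilon_j=U_j+\delta_j\eta_j,$$
where the $\eta_j$ are Rademacher variables independent of the pairs $\xi_j=(U_j,\delta_j)$. We have $\delta_j\le K$, and $|\epsilon_j|\le K$ whenever $\delta_j>0$. Moreover,
$$\mathbb E\delta_j^2\ge\tfrac12\big(1-\mathbb E[(\epsilon_j^2+1)\mathbf 1\{|\epsilon_j|>K\}]\big)\ge\tfrac12(1-2\kappa/K^2)\ge\tfrac14 .\tag{9}$$

Let $\mathbb E_\eta$ denote expectation over the signs, and put $G(\xi)=\mathbb E_\eta F$. Let $\varphi_j(y)$ be the $\mathbb E_\eta$-mean of $F$ with $\epsilon_j$ replaced by $y$, and put
$$S_j=\sup_y\frac{|\varphi_j'(y)|}{K+|y|},\qquad\zeta_j=\mathbb E_\eta[|\epsilon_j|(K+|\epsilon_j|)].$$
Neither $\varphi_j$ nor $S_j$ depends on $\xi_j$. Since $G=\mathbb E_\eta\varphi_j(\epsilon_j)$,
$$|\varphi_j(y)-\varphi_j(0)|\le S_j|y|(K+|y|),\qquad|G-\varphi_j(0)|\le S_j\zeta_j.\tag{10}$$

**Lemma B.1.** *Let $L_i=\alpha_i+\beta_i(\mathbb E_\eta|Z_i|^2)^{1/2}$. For every value of $\xi$,*
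$$\sum_j\delta_j^2S_j^2\le C_rM\sum_iL_i^2.$$

*Proof.* Given $\xi$, each $Z_i$ is a shifted Rademacher sum with steps $\delta_ja_{ij}$. Let $\Phi_{ij}=\sup_{t\ge1}\phi_{ij}(t)/t$ be the quantity of Lemma A.1 for $g_i$ and $Z_i$, with $\Phi_{ij}=0$ if the step vanishes. Then $\sum_j\Phi_{ij}^2\le C_rL_i^2$.

Suppose $\delta_j>0$, and put $R=K+|y|$, so that $R\ge|y-\epsilon_j|$ and $R\ge\delta_j$. Directional derivatives of a convex function are monotone, so
$$|\varphi_j'(y)-\mathbb E_\eta\partial_jF|\le\sum_i\mathbb E_\eta\langle a_{ij},\nabla g_i(Z_i+Ra_{ij})-\nabla g_i(Z_i-Ra_{ij})\rangle\le\frac R{\delta_j}\sum_i|a_{ij}|\Phi_{ij}.$$
Thus $\delta_jS_j\le|\mathbb E_\eta\partial_jF|+\sum_i|a_{ij}|\Phi_{ij}$. By (2), the square of the last sum is at most $M\sum_i\Phi_{ij}^2$. Sum over $j$ and apply (8). $\square$

### B.2. Proof of Theorem 3.1

Reveal first the $\xi_j$ and then the $\eta_j$, one at a time.

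In the first stage, (10) bounds the $j$-th martingale difference by $(\zeta_j+\mathbb E\zeta_j)\mathbb E[S_j\mid\xi_{<j}]$. Since $\delta_j$ is independent of $(S_j,\xi_{<j})$, inequality (9) bounds this by
$$2(\zeta_j+\mathbb E\zeta_j)\,\mathbb E[\delta_j^2S_j^2\mid\xi_{<j}]^{1/2}.$$
Interpolation between the moments of order $2$ and $2q$ gives $\sqrt\kappa\le\nu_q^{q/(2q-2)}$ and $\|\epsilon_j\|_q\le\nu_q^{(q-2)/(2q-2)}$. Hence $K\le4\nu_q$ and $\|\zeta_j\|_q\le5\nu_q$.

In the second stage, convexity shows that reversing $\eta_j$ changes $F$ by at most $2\delta_j$ times the sum of the values of $|\partial_jF|$ at $\eta_j=\pm1$. The $j$-th martingale difference is therefore at most $2K\,\mathbb E[(\partial_jF)^2\mid\xi,\eta_{<j}]^{1/2}$ in absolute value.

Applying Lemma A.2 to both stages, together with Lemma B.1 and (8), we obtain
$$\|F-\mathbb EF\|_q^2\le C_{q,r}\nu_q^2M\Big(\Big\|\sum_iL_i^2\Big\|_{q/2}+\Big\|\sum_i|\nabla g_i(Z_i)|^2\Big\|_{q/2}\Big).$$
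By Minkowski's and Jensen's inequalities, each norm is at most $\sum_i(\alpha_i+\beta_i\|Z_i\|_q)^2$. $\square$

### B.3. Proofs of Theorems 3.2 and 3.3

We use two standard facts; see [6]. First, Talagrand's inequality [21] implies that a convex $L$-Lipschitz function $f$ of Rademacher variables satisfies $\log\mathbb Ee^{\lambda(f-\mathbb Ef)}\le C\lambda^2L^2$ for all real $\lambda$. If each $g_i$ is $\alpha_i$-Lipschitz and $v=M\sum_i\alpha_i^2$, then (8) gives
$$\log\mathbb E_\eta e^{\lambda(F-G)}\le C\lambda^2\kappa v.\tag{11}$$
So it remains to treat $G$.

Second, fix all $\xi_k$ with $k\ne j$, and let $P_j$ be the law of $\xi_j$. Put $Y_j=\lambda\{G-\varphi_j(0)\}$, let $Q_j$ be the law proportional to $e^{Y_j}P_j$, and let $H_j=\mathrm{KL}(Q_j\|P_j)$. Suppose that, for all $\lambda$ in an interval containing $0$,
$$H_j\le\lambda^2\,\mathbb E_{Q_j}\Gamma_j\ \text{ for all }j,\qquad\text{where }\sum_j\Gamma_j(\xi)\le v'.\tag{12}$$
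Then tensorization of entropy and Herbst's argument give $\log\mathbb Ee^{\lambda(G-\mathbb EG)}\le\lambda^2v'$ on that interval. To verify (12) we use
$$H_j\,\mathbb E_{P_j}e^{Y_j}\le\mathbb E_{P_j}[Y_je^{Y_j}-e^{Y_j}+1]\le\mathbb E_{P_j}[Y_j^2e^{|Y_j|}].\tag{13}$$

*Proof of Theorem 3.2.* By (3), the sum $F$ is a difference of two convex sums, each with $v=nM$. By the Cauchy–Schwarz inequality, (11) remains valid. Let $S_j$ be the sum of the two corresponding quantities. Then (10) holds and $\sum_j\delta_j^2S_j^2\le CnM$.

Put $A_j=\sum_i|a_{ij}|$. Grouping the innovations by time and using Minkowski's inequality,
$$\sum_jA_j^2\le\sum_t\Big(\sum_{i\ge t}|a_i(i-t)|\Big)^2\le4n\gamma^2m^2 .$$
The function $\psi_\tau$ is 1-Lipschitz and bounded by $\tau$. Hence $|\varphi_j(y)-\varphi_j(0)|$ is at most $A_j|y|$, and also at most
$$\sum_{k\ge0}\min\{2\tau,\gamma|y|e^{-k/m}\}\le6\tau m\log(e+\gamma|y|/\tau).$$
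Let $y_0=\tau_0/\gamma\ge K$, $b=\tau m\log(e+\tau_0/\tau)$ and $|\lambda|\le1/(6b)$. Then
$$\exp\big(|\lambda|\,|\varphi_j(y)-\varphi_j(0)|\big)\le e\max\{1,|y|/y_0\}.$$
Apply Jensen's inequality over $\eta_j$. Then use (10) for $|y|\le y_0$ and the bound $A_j|y|$ for $|y|>y_0$. This gives
$$\mathbb E_{P_j}[Y_j^2e^{|Y_j|}]\le C\lambda^2\kappa\,(S_j^2+A_j^2/y_0^2).$$
On $\{|\epsilon_j'|\le K\}$ we have $|Y_j|\le1$. Therefore $\mathbb E_{P_j}e^{Y_j}\ge1/(2e)$ and, by (9), $\mathbb E_{P_j}[\delta_j^2e^{Y_j}]\ge1/(4e)$. By (13), condition (12) holds with $\Gamma_j=C\kappa(\delta_j^2S_j^2+A_j^2/y_0^2)$ and $v'=Cn\kappa M$.

Thus $\log\mathbb Ee^{\lambda(F-\mathbb EF)}\le C\lambda^2n\kappa M$ for $|\lambda|\le1/(6b)$. Chernoff's bound completes the proof. $\square$

*Proof of Theorem 3.3.* Constants here depend on $B$ and $r$. In particular $K\le C$, and $\sum_j\delta_j^2S_j^2\le Cv$ by Lemma B.1.

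**Step 1: Upper tail.** Let $\lambda>0$. We verify (12) with $\Gamma_j=C\{\delta_j^2S_j^2+\mathbb E_\eta(\partial_jF)^2\}$ and $v'=Cv$. Choose $c_0>0$ such that $c_0|y|(K+|y|)\le1+y^2/(2B^2)$ for all $y$.

If $\lambda S_j\le c_0$, then (10) gives $\mathbb E_{P_j}[Y_j^2e^{|Y_j|}]\le C\lambda^2S_j^2$ and $\mathbb E_{P_j}[\delta_j^2e^{Y_j}]\ge c$. The claim follows from (13).

Now let $\lambda S_j>c_0$, and put
$$I=\lambda^2\mathbb E_{Q_j}\mathbb E_\eta\varphi_j'(\epsilon_j)^2\le\lambda^2\mathbb E_{Q_j}\mathbb E_\eta(\partial_jF)^2.$$
By convexity, $\mathbb E_{P_j}Y_j\ge0$ and $\varphi_j(y)-\varphi_j(0)\le y\varphi_j'(y)$. The variational formula for entropy gives $\mathbb E_{Q_j}\mathbb E_\eta\epsilon_j^2\le B^2(H_j+1)$. Hence
$$H_j\le\mathbb E_{Q_j}Y_j\le B\sqrt{I(H_j+1)},\qquad\text{and so}\qquad H_j\le B\sqrt I+B^2I.$$
Fix a small constant $c_1>0$. If $I\ge c_1$, then $H_j\le CI$. If $I<c_1$, then $H_j\le1/(64K^4)$, and Pinsker's inequality with (9) gives $\mathbb E_{Q_j}\delta_j^2\ge1/8$. In that case $H_j\le1\le8c_0^{-2}\lambda^2S_j^2\,\mathbb E_{Q_j}\delta_j^2$. This proves (12).

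**Step 2: Lower tail.** We use the coupling method of Marton [16] and Samson [19]. Let $Q$ be a law with finite divergence $H$ from the law of $\xi$. Draw $\xi$. Then construct $\tilde\xi\sim Q$ successively, generating $\tilde\xi_j$ from $(\xi_j,\tilde\xi_{<j})$ and fresh randomness, so that $(\xi_j,\tilde\xi_j)$ is a maximal coupling of $P_j$ and $\tilde Q_j=Q(\cdot\mid\tilde\xi_{<j})$. Put $\tilde H_j=\mathrm{KL}(\tilde Q_j\|P_j)$, so that $\sum_j\mathbb E\tilde H_j=H$.

Let $w(\xi_j)=K+|U_j|+\delta_j$. Apply convexity of $F$, with the same signs $\eta$ for $\xi$ and $\tilde\xi$. This gives
$$G(\xi)-G(\tilde\xi)\le\sum_jS_jT_j,\qquad T_j=w(\xi_j)\{w(\xi_j)+w(\tilde\xi_j)\}\mathbf 1\{\xi_j\ne\tilde\xi_j\}.$$
Conditionally on $\tilde\xi_{<j}$ and $(\xi_k)_{k\ne j}$, the mean of $T_j$ is at most $C\tilde H_j^{1/2}$. For $\tilde H_j\ge1$, this follows from the Cauchy–Schwarz inequality and $\int w^2\,d\tilde Q_j\le C(1+\tilde H_j)$. For $\tilde H_j<1$, the mean is at most $2\int w^2\,d|P_j-\tilde Q_j|$. We then apply, with $\phi=cw^2$, the weighted Pinsker inequality [5]:
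$$\int\phi\,d|P-\tilde Q|\le\Big(\frac32+\log\int e^{2\phi}\,dP\Big)\Big(\sqrt{\mathrm{KL}(\tilde Q\|P)}+\frac12\mathrm{KL}(\tilde Q\|P)\Big),\qquad\phi\ge0.$$
By (9), $\sum_j\mathbb ES_j^2\le4\,\mathbb E\sum_j\delta_j^2S_j^2\le Cv$. Hence $\mathbb EG-\mathbb E_QG\le C\sqrt{vH}$. For $\lambda>0$ it follows that
$$\log\mathbb Ee^{-\lambda(G-\mathbb EG)}=\sup_Q\{\lambda(\mathbb EG-\mathbb E_QG)-H\}\le C\lambda^2v .$$
The two steps, (11) and Chernoff's bound prove the theorem. $\square$

### B.4. Proof of Proposition 3.4

Let $p$ be an odd prime and $n=p^2+p+1$. Let $\boldsymbol B$ be the incidence matrix of the projective plane of order $p$, and let $\boldsymbol J$ be the all-ones matrix. Each row and column of $\boldsymbol B$ contains $p+1$ ones, and $\boldsymbol B\boldsymbol B^\top=p\boldsymbol I+\boldsymbol J$. With $\lambda=(p+1-\sqrt p)/n$, the matrix $\boldsymbol A=p^{-1/2}(\boldsymbol B-\lambda\boldsymbol J)$ is therefore orthogonal.

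Take $X=\boldsymbol A\epsilon$ and $f(x)=\sin(\pi\sqrt p\,x)/(\pi\sqrt p)$. Each $(\boldsymbol B\epsilon)_i$ is an even integer, so
$$\sum_if(X_i)=-\frac n{\pi\sqrt p}\sin\Big(\pi\lambda\sum_j\epsilon_j\Big).$$
As $p\to\infty$, $\lambda\sum_j\epsilon_j$ converges in law to $N(0,1)$. The variance is thus of order $n^2/p\asymp n^{3/2}$. $\square$

## C. Proofs for Section 4

### C.1. The upper bound

If $\kappa_n>n/4$, then $V_n(X)\le nM\le4\kappa_nM$, since each summand has variance at most $M$.

Otherwise write $\epsilon_j=\epsilon_j^\circ+\epsilon_j^\bullet$, where $\epsilon_j^\circ$ is the centered version of $\epsilon_j\mathbf 1\{\epsilon_j^2\le n\}$. Then
$$\operatorname{Var}\epsilon_j^\bullet\le\kappa_n/n\le\tfrac14,\qquad\tfrac14\le\operatorname{Var}\epsilon_j^\circ\le1,\qquad\mathbb E(\epsilon_j^\circ)^4\le16\kappa_n .$$
The process $X^\circ$ driven by $\epsilon^\circ$ satisfies Assumption 1, and its standardized innovations have fourth moments at most $256\kappa_n$. By (3) and Theorem 3.1, $V_n(X^\circ)\le C\kappa_nM$. The truncated sums of $X$ and $X^\circ$ differ in $L_2$ by at most $\sum_i\|X_i-X_i^\circ\|_2\le\sqrt{n\kappa_nM}$. Hence
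$$V_n(X)\le C\kappa_nM.\tag{14}$$

### C.2. A family of white noises

We use ternary Rudin–Shapiro polynomials [18]. Let $m_s=3^s$ and $\omega=e^{2\pi\mathrm i/3}$. For $l\in\{0,1,2\}$, define
$$R_{0,l}=1,\qquad R_{s+1,l}(z)=\sum_{b=0}^2\omega^{bl}z^{bm_s}R_{s,b}(z).$$
The $m_s$ coefficients of $R_{s,l}$ are cube roots of unity. By induction, $\sum_l|R_{s,l}(z)|^2=3m_s$ for $|z|=1$. Let $r_{s,k}$ be twice the real part of the $k$-th coefficient of $R_{s,0}$. Then
$$r_{s,k}\in\{2,-1\},\qquad\sup_{|z|=1}\Big|\sum_{k<m_s}r_{s,k}z^k\Big|\le4\sqrt{m_s}.\tag{15}$$

Take weights $c_s\ge0$ with $\sum_sc_s\le1/8$. Define block $s$ of the filter by $a_{m_s+k}=c_sr_{s,k}/\sqrt{m_s}$ for $0\le k<m_s$, and set all other $a_k$ to zero. The transfer function $a(z)=\sum_ka_kz^k$ has modulus at most $1/2$ on the unit circle. By Szegő's factorization, $1-|a(z)|^2=|\sum_{k\ge0}a_k'z^k|^2$ for a real square-summable sequence with $a_0'\ne0$. The resulting process $X$ has constant spectral density and belongs to $\mathcal W(P)$. If only one $c_s$ is nonzero, the Fejér–Riesz theorem makes $X$ a finite-order moving average.

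Put $X^{(k)}=X_0-a_k\epsilon_{-k}$ and $B_j=\sum_{k\le n-j}a_k$. We will use
$$\sum_{j=1}^nB_j^2\le\operatorname{Var}\sum_{i=1}^nX_i=n,\qquad\operatorname{Var}F\ge\sum_{1\le j\le n/2}\operatorname{Var}\mathbb E[F\mid\epsilon_j].\tag{16}$$
The second inequality holds for every $F\in L_2$, by orthogonality.

### C.3. Proof of Theorem 4.1

Let $f(x)=\frac18\int_{-4}^4(x-u)_+\,du$ and $F=\sum_{i=1}^nf(X_i)$. Note that $\psi_\tau(x-u-\tau)+\tau=(x-u)_+\wedge2\tau$. Letting $\tau\to\infty$ and applying Minkowski's inequality gives $\operatorname{Var}F\le nV_n(X)$.

Suppose $4m_s\le n$ and $1\le j\le n/2$, and put $\varphi(y)=\mathbb E[F\mid\epsilon_j=y]$. Since $0\le f'\le1$ and $f'$ is Lipschitz with constant $1/8$,
$$|\varphi'(0)|=\Big|\sum_{k\le n-j}a_k\,\mathbb Ef'(X^{(k)})\Big|\le|B_j|+1 .$$
For almost every $y$,
$$\varphi''(y)=\frac18\sum_{k\le n-j}a_k^2\,\mathbb P(|X^{(k)}+a_ky|\le4)\in[0,\tfrac18].$$
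If $|y|\le\sqrt{m_s}$, then $|a_ky|\le2$ throughout block $s$. Chebyshev's inequality then gives $\varphi''(y)\ge3c_s^2/32$. Consequently,
$$\frac{c_s^2}{32}|y|(|y|\wedge\sqrt{m_s})\le\varphi(y)-\varphi(0)-\varphi'(0)y\le y^2\qquad\text{for all }y.$$
The standard deviation of $\varphi(\epsilon_j)$ is therefore at least $c_s^2\sqrt{\kappa_{m_s}}/32-2-|B_j|$. By (16),
$$\sqrt{V_n(X)}\ge c_s^2\sqrt{\kappa_{m_s}}/64-3.$$
Letting $\tau\to\infty$ in the definition of $V_n$ also gives $V_n(X)\ge1$. Hence
$$V_n(X)\ge c\,c_s^4\,\kappa_{m_s}\qquad\text{whenever }n\ge4m_s.\tag{17}$$

(i) For $n<4$, use $V_n\ge1$ and $\kappa_n\le3$. Otherwise take the largest $s$ with $4m_s\le n$, and set $c_s=1/8$. Since $\kappa_{m_s}\ge(m_s/n)\kappa_n\ge\kappa_n/12$, the claim follows from (14) and (17).

(ii) If $\kappa<\infty$, apply (14). If $\kappa=\infty$, then $\kappa_{m_s}\to\infty$. We can then choose admissible weights, supported on a sparse subsequence, for which $c_s^4\kappa_{m_s}$ is unbounded.

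(iii) Choose $s$ with $\kappa_{m_s}\ge\kappa/2$, and set $c_s=1/8$. The process $X$ has unit variance and a finite dependence range. So $n^{-1}\operatorname{Var}\sum_i\psi_\tau(X_i-u)$ converges to the long-run variance uniformly in $(\tau,u)$. Let $n\to\infty$ in (17). $\square$

### C.4. Proof of Theorem 4.2

Constants here depend on $\alpha$. Take $c_s=(s+1)^{-2}/16$ and $F=\sum_{i=1}^n\psi_\tau(X_i)$. By symmetry, $\mathbb EF=0$. The upper bound follows from (14), because $\kappa_n\le Cn^{2-\alpha/2}$.

Define the odd functions $h(x)=\mathbb E\psi_\tau(X_0+x)$ and $h_k(x)=\mathbb E\psi_\tau(X^{(k)}+x)$. Each $X^{(k)}$ contains the independent summand $a_0'\epsilon_0'$, so its density is bounded uniformly in $k$. Thus $|h'-h_k'|\le C|a_k|$, uniformly in $\tau$. For $y>0$ it follows that
$$\mathbb E[F\mid\epsilon_j=y]=\sum_{k\le n-j}h_k(a_ky)\le\sum_{k\le n-j}h(a_ky)+Cy .$$
Symmetric unimodality is preserved by convolution and weak limits. Hence $h'(x)=\mathbb P(|X_0+x|<\tau)$ is nonincreasing on $[0,\infty)$, and $2h(x)-h(2x)\ge0$ there.

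Suppose that the part of block $s$ with $k\le n-j$ contains $N_2$ entries with $r_{s,\cdot}=2$ and $N_1$ entries with $r_{s,\cdot}=-1$. With $x=c_sy/\sqrt{m_s}$, its contribution to $\sum_kh(a_ky)$ is
$$-N_2\{2h(x)-h(2x)\}+(2N_2-N_1)h(x).$$
The first term is nonpositive. The second is at most $y$ times the absolute value of the sum of the $a_k$ in this part. For a complete block, that absolute value is at most $4c_s$, by (15). At most one block is incomplete, and for it the value is at most $|B_j|+1/2$.

Now take the largest $s$ with $4m_s\le n$, and let $1\le j\le n/2$. We may assume that $n$ is large, so that (15) gives $N_2\ge m_s/4$. For $x\ge4\tau\ge\tau+3$,
$$h(x)\ge\tau-2\tau\,\mathbb P(X_0<-3)\ge8\tau/9,$$
and so $2h(x)-h(2x)\ge\tau/2$. Therefore
$$\mathbb E[F\mid\epsilon_j=y]\le-\tau m_s/8+(C+|B_j|)y\qquad\text{for }y\ge y_*=4\tau\sqrt{m_s}/c_s .$$
The standard deviation of $\mathbb E[F\mid\epsilon_j]$ is thus at least $(\tau m_s/8)\,\mathbb P(\epsilon_j\ge y_*)^{1/2}-C-|B_j|$. By (16),
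$$n^{-1}\operatorname{Var}F\ge c\,\tau^2m_s^2\,y_*^{-\alpha}-C .$$
Finally, $m_s\asymp n$ and $c_s\asymp(\log n)^{-2}$. $\square$

## D. Proof for Section 5

*Proof of Corollary 5.1.* Fix $(k,k')$ and put $h_i=X_{i-\ell,k}X_{i,k'}$. The vectors $Z_i=(X_{i-\ell,k},X_{i,k'})$ satisfy Assumption 1 with $2M$ in place of $M$, and $\|Z_i\|_q\le\sqrt2\,\omega_q$. Let
$$\widehat\Lambda(u)=\frac1{n-\ell}\sum_i\psi_\tau(h_i-u),\qquad\Lambda(u)=\mathbb E\widehat\Lambda(u).$$
By (4) and Theorem 3.1,
$$\|\widehat\Lambda(u)-\Lambda(u)\|_q\le s_n\qquad\text{for all }\tau\text{ and }u.\tag{18}$$

(i) Apply (18) with $u=0$, Markov's inequality and a union bound over the $d^2$ entries. The bias is at most $\max_i\mathbb Eh_i^2/\tau\le\omega_4^4/\tau$.

(ii) Let $\bar h$ be the $(k,k')$ entry of $\boldsymbol H_\ell$. The average of $\mathbb E(h_i-\bar h)^2$ is at most $\omega_4^4$, so $|\Lambda(\bar h)|\le\omega_4^4/\tau$. By Chebyshev's inequality, $\Lambda$ has slope at most $-3/4$ on $[\bar h-\tau/2,\bar h+\tau/2]$. Put $x=td^{2/q}s_n$ and $\rho=2(x+\omega_4^4/\tau)\le\tau/2$. Then $\Lambda(\bar h+\rho)<-x$ and $\Lambda(\bar h-\rho)>x$. By (18),
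$$\widehat\Lambda(\bar h+\rho)<0<\widehat\Lambda(\bar h-\rho)$$
with probability at least $1-2t^{-q}d^{-2}$. Since $\widehat\Lambda$ is nonincreasing, every root then lies within $\rho$ of $\bar h$. A union bound gives the claim.

(iii) Split the time indices into consecutive blocks of length $m+\ell$, the last possibly shorter. The odd block sums are independent, as are the even ones. Each centered block sum is bounded by $2\tau(m+\ell)$. By Theorem 3.1, its variance is at most $C\kappa M\omega_2^2$ times its length. Apply the classical Bernstein inequality to the two groups, and take a union bound over the entries. $\square$
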